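# AN ASYMPTOTICALLY EXACT INDEX RULE FOR BERNOULLI BANDITS WITH A SMOOTH DEPENDENT PRIOR

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Thompson (1933) asked how trials should be shared between two treatments whose chances of success are unknown. Bellman (1956) put the question in terms of two machines, a joint prior $F(r,s)$ for their success probabilities, and a discount factor $a$. He treated the case in which $s$ is known, and showed that the unknown machine should be used as long as a number $s(m,n)$, now called its index, exceeds $s$. The problem for a general $F$ was left aside.

Gittins and Jones (1974) solved it for independent machines: a machine of largest index is always an optimal choice. Their theorem needs independence, since otherwise a trial of one machine alters our opinion of the others.

For dependent machines, exact solutions are confined to special priors, such as the two-point prior of Feldman (1962). Fabius and van Zwet (1970) and Samaranayake (1992) obtained monotonicity properties. For smooth priors the closest results we know are those of Lai (1987) and, with discounting, Chang and Lai (1987). They find the leading term of the least Bayes regret and give rules which attain it. Such a result locates the optimal return to within $o(\log^2(1-a)^{-1})$.

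One can also apply the index directly, by using at each trial the machine whose current *marginal* posterior has the largest index. Rules of this kind have been tested numerically by Brown and Smith (2013) and by Edwards, Fearnhead and Glazebrook (2016). Scully and Terenin (2025) describe their use in Bayesian optimization. We know of no earlier proof that this rule is close to optimal in Bellman's problem.

We consider any fixed number of Bernoulli machines whose joint prior density is positive and continuously differentiable on the closed cube. Bounded beta factors are also allowed. We shall prove that, as $a\to1$, the optimal return minus the return of this rule **tends to zero**. The returns are total discounted returns, without normalization, so the whole loss is eventually less than the cost of one wasted trial. We shall also express the optimal return, with an error tending to zero, in terms of the function that Bellman introduced for one unknown machine. Dependence matters at this accuracy: ignoring it causes a loss which is bounded but need not vanish.

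In § 2 we formulate the problem, and in § 3 we recall the functional equation for one machine. An upper bound for the return is derived in § 4, and the results are stated in § 5. The main estimates occupy §§ 6 and 7. The proofs are completed in §§ 8–10, and § 11 discusses the hypotheses.

## 2. FORMULATION OF THE PROBLEM

There are $K\ge2$ machines. Given $p=(p_1,\dots,p_K)$, trials are independent, and a trial of machine $j$ yields one unit with probability $p_j$ and nothing otherwise. The prior is

$$dF(p)=h(p)\,\nu_1(dp_1)\cdots\nu_K(dp_K). \tag{2.1}$$

Here $\nu_j$ is the probability measure with density proportional to $r^{\alpha_j}(1-r)^{\beta_j}$, where $\alpha_j,\beta_j\ge0$. The function $h$ is strictly positive and continuously differentiable on $[0,1]^K$. The dependence may have any sign or strength, and every posterior is again of this form.

A policy $\pi$ chooses each machine on the basis of earlier outcomes. By conditioning on any auxiliary randomization, we may suppose it nonrandomized. Let $V(\pi)$ be its expected return, the gains being weighted by $1,a,a^2,\dots$, and let $V^*=\sup_\pi V(\pi)$.

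Write $s_j=\max_{i\ne j}p_i$, and let $\mu_j$ be the conditional distribution of $p_j$ given the other coordinates. The variable $s_j$ has a bounded density. Put

$$T=\frac1{1-a},\qquad L=\log T,\qquad \varepsilon=\frac{L^2}{T},\qquad \delta=T^{-1/5}. \tag{2.2}$$

The letters $C,c$ denote positive constants, depending only on $K$ and $F$, which may change from line to line. The same applies to constants implied by $O(\cdot)$. In all estimates $a$ is sufficiently close to $1$; in particular $a\ge\frac12$ and $\varepsilon<\frac14$.

## 3. THE BASIC FUNCTIONAL EQUATION

Consider one machine, with success probability $r$ and prior $\mu$, against a known machine of value $s$. Let $\mu^{(n)}$ be the normalized posterior after $n$ trials. For a stopping time $\tau\in\{0,1,\dots,\infty\}$ put $N_\tau(r)=E_r\sum_{n<\tau}a^n$, and define

$$W(\mu,s)=\sup_{\tau\ge0}\int(r-s)N_\tau\,d\mu,\qquad Q(\mu,s)=\sup_{\tau\ge1}\int(r-s)N_\tau\,d\mu. \tag{3.1}$$

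We use these definitions for finite measures as well. Randomized stopping does not increase the suprema. For a probability measure, Bellman's return function is $sT+W$, and his equation reads

$$W=\max(0,Q),\qquad Q(\mu,s)=\int(r-s)\,d\mu+aE\,W(\mu^{(1)},s). \tag{3.2}$$

In this case $Q$ is a supremum of affine functions of $s$ with slopes in $[-T,-1]$. Its unique zero is the index

$$\gamma(\mu)=\sup_{\tau\ge1}\frac{\int rN_\tau\,d\mu}{\int N_\tau\,d\mu}, \tag{3.3}$$

and $W(\mu,s)\ge\gamma(\mu)-s$. Formula (3.3) does not depend on the normalization of $\mu$.

The *loss* of a stopping time $\sigma$ is $\ell(\sigma;\mu,s)=W(\mu,s)-\int(r-s)N_\sigma\,d\mu$. Iterating (3.2) gives

$$\ell(\sigma;\mu,s)=E\big[a^\sigma W(\mu^{(\sigma)},s)\big]+E\sum_{n<\sigma}a^n(W-Q)(\mu^{(n)},s), \tag{3.4}$$

where $a^\infty=0$. Both terms are nonnegative. Both vanish for $\tau_s=\inf\{n\geq 0:\gamma(\mu^{(n)})\le s\}$, and also for the first time at which the index is strictly below $s$. These two stopping times are therefore optimal.

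Let $\zeta$ be independent of $r$ and the outcomes, with $P(\zeta=n)=(1-a)a^n$ for $n\ge0$. Define

$$Z=\min_{0\le n\le\zeta}\gamma(\mu^{(n)}). \tag{3.5}$$

Then $N_\sigma(r)=TP_r(\zeta<\sigma)$ and $\{Z>s\}=\{\zeta<\tau_s\}$. The next lemma is the prevailing charge argument of Weber (1992); see also Scully and Terenin (2025).

**Lemma 1:** *For every stopping time $\sigma$ we have $E[(r-Z)1_{\zeta<\sigma}]\le0$. Moreover*

$$E(r\mid Z)=Z,\qquad W(\mu,s)=TE[(r-s)1_{Z>s}]=TE(Z-s)^+. \tag{3.6}$$

*Proof:* Let $z_n=\min_{m\le n}\gamma(\mu^{(m)})$ and $Y_n=W(\mu^{(n)},z_n)\ge0$. Since $z_n\le\gamma(\mu^{(n)})$, we have $Y_n=Q(\mu^{(n)},z_n)$. Also $W(\mu^{(n+1)},z_n)=Y_{n+1}$, both sides being zero if $z_{n+1}<z_n$. Thus $Y_n$ is the conditional expectation of $r-z_n+aY_{n+1}$ given the first $n$ outcomes. As $Y_0=0$,

$$TE[(r-Z)1_{\zeta<\sigma}]=E\sum_{n<\sigma}a^n(r-z_n)=-E[a^\sigma Y_\sigma]\le0.$$

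For $\sigma=\tau_s$ the last expectation is zero. Hence $E[(r-Z)1_{Z>s}]=0$ for every real $s$, and (3.6) follows. ∎

## 4. AN UPPER BOUND FOR THE RETURN

Give each machine its own infinite sequence of outcomes and its own independent copy $\zeta_j$ of $\zeta$. Let $Z_j$ be the variable (3.5), computed along the outcomes of machine $j$ from the conditional prior $\mu_j$. The idea of granting each machine perfect information about the others comes from Brown and Smith (2013). We combine it with Lemma 1.

**Theorem 1:** *For a prior (2.1) and every $0<a<1$,*

$$V^*\le U:=T\,E\max_jZ_j. \tag{4.1}$$

*Proof:* Run any policy for ever, and *mark* trial number $\zeta_j+1$ of each machine $j$. The policy does not see the marks. Let $J$ be the machine used at the first marked trial. Given $p$ and all outcomes, the first $t$ trials are unmarked with probability $a^t$. Therefore

$$V(\pi)=TE\,p_J. \tag{4.2}$$

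Let $\mathcal G_j$ be the $\sigma$-field generated by the success probabilities, the complete outcome sequences and the variables $\zeta_i$ of all machines $i\ne j$. Given $\mathcal G_j$, machine $j$ is the machine of § 3 with prior $\mu_j$.

Let $\sigma_j$ be the number of trials of machine $j$ before the first marked trial of any *other* machine. If there is no such trial, then machine $j$ is used infinitely often and $\sigma_j=\infty$. Given $\mathcal G_j$, this is a stopping time for the outcomes of machine $j$, and

$$\{J=j\}=\{\zeta_j<\sigma_j\}. \tag{4.3}$$

Lemma 1 gives $E[(p_j-Z_j)1_{J=j}]\le0$. Summing over $j$, we obtain $Ep_J\le EZ_J\le E\max_jZ_j$. ∎

We retain the notation $J,\mathcal G_j,\sigma_j$.

## 5. STATEMENT OF RESULTS

The *marginal rule* uses, at each trial, a machine $j$ for which the posterior distribution of $p_j$, given all observations on all machines, has the largest index. Ties may be broken in any way.

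**Theorem 2:** *Fix $K$ and a prior of the form (2.1). The marginal rule $\pi$ satisfies*

$$0\le V^*-V(\pi)\le U-V(\pi)\longrightarrow0\qquad(a\to1). \tag{5.1}$$

*If $h$ is twice continuously differentiable on the closed cube, then $U-V(\pi)=O(L^{-1/2})$.*

Let $V_0=TE\max_jp_j$ be the return when $p$ is known. Let

$$V_j=E\big[s_jT+W(\mu_j,s_j)\big]$$

be the optimal return when all coordinates but $p_j$ are revealed. This is an average of Bellman's function.

**Theorem 3:** *For fixed $K$ and a prior of the form (2.1),*

$$V_0-V^*=\sum_{j=1}^K(V_0-V_j)+o(1)\qquad(a\to1). \tag{5.2}$$

*If $h$ is twice continuously differentiable on the closed cube, the error is $O(L^{-1/2})$.*

The *static rule* ignores the dependence. It starts each machine from its prior marginal, updates it by that machine's outcomes alone, and uses a machine of largest index.

**Theorem 4:** *(a) For every prior (2.1), the static rule $\pi_0$ satisfies $\sup_{0<a<1}[V^*-V(\pi_0)]<\infty$.*

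*(b) There is a smooth positive density on $[0,1]^2$ with uniform marginals for which the static rule, with ties given to machine 2, satisfies $\liminf_{a\to1}[V^*-V(\pi_0)]>0$.*

We shall treat the two rules together. Fix $\Lambda\ge1$ bounding every $|\partial_j\log h|$. Let $\mathcal C_j(x)$ be the class of probability measures $g\nu_j$ such that $\log g$ has Lipschitz constant at most $x$. Thus $\mu_j\in\mathcal C_j(\Lambda)$.

By an *index rule* we mean a policy of the following kind. Before each trial it assigns to each machine a prior $\lambda_j\in\mathcal C_j(\Lambda)$, which may depend on the whole past. It then uses a machine with the largest *assigned index* $\gamma(\lambda_j^{(n_j)})$, where $n_j$ is the number of earlier trials of machine $j$.

The marginal rule is the case

$$\lambda_j\propto\bar h_j\nu_j,\qquad \bar h_j(r)=\int h(r,q)\prod_{i\ne j}\nu_i^{(n_i)}(dq_i), \tag{5.3}$$

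where $r$ occupies the $j$th coordinate. The derivative of $\log\bar h_j$ is a weighted average of $\partial_j\log h(r,q)$, so $\lambda_j\in\mathcal C_j(\Lambda)$. The static rule is obtained by replacing $\nu_i^{(n_i)}$ with $\nu_i$ in (5.3).

## 6. ESTIMATES FOR A SINGLE MACHINE

We begin with a familiar comparison (cf. Berry and Fristedt, 1985).

**Lemma 2:** *If $w\ge0$ is bounded and nondecreasing, and $w\mu\neq0$, then $\gamma(w\mu)\ge\gamma(\mu)$. If instead $\log w$ has Lipschitz constant at most $\eta$, then*

$$\gamma(e^{-\eta r}\mu)\le\gamma(w\mu)\le\gamma(e^{\eta r}\mu),\qquad 1-\gamma(w\mu)\le e^\eta(1-\gamma(\mu)). \tag{6.1}$$

*Proof:* For nondecreasing $w$ we have $(r-s)w(r)\ge(r-s)w(s)$, whence $Q(w\mu,s)\ge w(s)Q(\mu,s)$. Taking $s=\gamma(\mu)$ proves the first assertion, and with it the first part of (6.1). For the second part, $1-\gamma(\mu)$ is the infimum of $\int(1-r)N_\tau d\mu/\int N_\tau d\mu$, and $\max w\le e^\eta\min w$. ∎

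Define the least regret by

$$\rho(\mu,s)=\inf_\tau\int\big[T(r-s)^+-(r-s)N_\tau(r)\big]\,d\mu.$$

The integrand is nonnegative, so $\rho$ increases with the measure $\mu$. For a probability measure, (3.6) gives

$$\rho(\mu,s)=TE\big[\,|r-s|\,|1_{r>s}-1_{Z>s}|\,\big]=T\big[E(r-s)^+-E(Z-s)^+\big]. \tag{6.2}$$

For $0\le s\le1$ put

$$b(s)=\frac{\varepsilon}{\min(s,1-s)+\sqrt\varepsilon}.$$

Then $b\ge\varepsilon$ and $\int_0^1b\le C\varepsilon L$.

**Lemma 3:** *The following hold uniformly for $\mu\in\mathcal C_j(3\Lambda)$ and $0\le s\le1$.*

*(a) $\rho(\mu,s)\le CL^2$ and $E(r-Z)^2\le C\varepsilon$.*

*(b) If $\gamma(\mu^{(n)})\le s<1$ for some sequence of $n$ outcomes, then $n+1\ge c_0L/\log\frac3{1-s}$, with a constant $c_0>0$.*

*(c) Both $P(Z\le s)$ and $P(Z<s)$ differ from $\mu[0,s]$ by at most $Cb(s)$. Also $Eb(Z)\le C\varepsilon L$.*

*Proof:* (a) Let $S_n$ be the number of successes in $n$ trials. By Hoeffding's inequality, each of the events $\pm(S_n-nr)\ge x>0$ has $P_r$-probability at most $e^{-2x^2/n}$. Let $\tau$ be the first $n\ge1$ with $S_n\le ns-\sqrt{nL}$. For $r\ge s$,

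$$T-N_\tau(r)=TE_ra^\tau\le T\sum_{n\ge1}a^ne^{-2L}\le1.$$

For $r=s-x<s$ we have $P_r(\tau>n)\le e^{-nx^2/2}$ once $n\ge4L/x^2$. Hence $N_\tau(r)\le\min(T,CL/x^2)$. Since $\mu$ has a bounded density,

$$\rho(\mu,s)\le1+C\int_0^1x\min(T,L/x^2)\,dx\le CL^2.$$

Integrating (6.2) over $s\in[0,1]$ gives $\frac12TE(r-Z)^2$, which proves the second bound.

(b) Let $\lambda=r^m(1-r)^{n-m}\mu\le\mu$ be the unnormalized posterior. As $W(\lambda,s)=0$,

$$T\int(r-s)^+d\lambda=\rho(\lambda,s)\le\rho(\mu,s)\le CL^2.$$

Put $x=(1-s)/3$. The interval $[s+x,s+2x]$ contributes at least $cTx^{n+\alpha_j+\beta_j+2}$ to the left side. Taking logarithms proves (b).

(c) Write $\rho(s)=\rho(\mu,s)$, and let $0<t<1$. Change each success independently into a failure with probability $1-t$. The altered outcomes have success probability $tr$. Apply to them the stopping rule which is optimal for $(\mu,ts)$. If $R$ denotes the regret integrand of that rule, the new rule has regret integrand $t^{-1}R(tr)$ at level $s$.

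The density $f$ of $\mu$ satisfies $f(r)\le t^{-\alpha_j-3\Lambda}f(tr)$. Consequently

$$\rho(s)\le t^{-1}\int_0^1R(tr)f(r)\,dr\le t^{-C}\rho(ts).$$

Thus $s^{-C}\rho(s)$ is nonincreasing. Changing failures into successes replaces $r$ by $1-t(1-r)$, and shows in the same way that $(1-s)^{-C}\rho(s)$ is nondecreasing. The right derivative of $\rho$ is therefore at most $C\rho(s)/\min(s,1-s)$ in absolute value. By (6.2) this derivative equals $T(\mu[0,s]-P(Z\le s))$.

Together with (a), this proves the estimate for $P(Z\le s)$ on $[\sqrt\varepsilon,1-\sqrt\varepsilon]$. It also shows that $Z$, like $r$, falls in either of the two remaining intervals with probability $O(\sqrt\varepsilon)$. Since $b\ge\sqrt\varepsilon/2$ on these intervals, the estimate holds there as well. Left limits give the estimate for $P(Z<s)$.

Finally, $P(\min(Z,1-Z)\le x)\le Cx$ for $x\ge\sqrt\varepsilon$. Summing over dyadic ranges of $x$ gives $Eb(Z)\le C\varepsilon L$. ∎

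The next two lemmas bound the effect of a smooth error in the prior, with constants independent of $a$.

**Lemma 4:** *Let $\mu$ be a probability measure with $\gamma(\mu)\le s\le1$, and let $\tau$ be a stopping time. Put*

$$\varphi(\eta)=\int(r-s)e^{\eta(r-s)}N_\tau(r)\,d\mu.$$

*Then $\varphi(0)\le0$, and*

$$\varphi(\eta)\le c\,\varphi(0)+C\eta\qquad(0\le\eta\le2\Lambda). \tag{6.3}$$

*Proof:* The first assertion holds because $W(\mu,s)=0$. Put $\kappa=2\Lambda+1$ and fix an integer $k\ge2\kappa$. For a sequence $y$ of $k$ outcomes, $|y|$ of them successes, let $f_y(r)=r^{|y|}(1-r)^{k-|y|}$. Making $k$ trials and then proceeding optimally shows that

$$0=W(\mu,s)\ge-k+a^k\sum_yW(f_y\mu,s).$$

The function $(1+r)^ke^{-\kappa r}$ is nondecreasing on $[0,1]$, so

$$(r-s)e^{\kappa(r-s)}\le(r-s)\Big(\frac{1+r}{1+s}\Big)^k.$$

Since $(1+r)^k=\sum_y2^{|y|}f_y(r)$, we obtain

$$\varphi(\kappa)\le2^k\sum_yW(f_y\mu,s)\le k4^k. \tag{6.4}$$

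The ratio

$$\frac{e^{\eta x}-1}{e^{\kappa x}-1}=\frac{\int_0^\eta e^{tx}dt}{\int_0^\kappa e^{tx}dt}$$

is nonincreasing in $x$. On $[-1,1]$ it is therefore at most $\theta=(1-e^{-\eta})/(1-e^{-\kappa})$, and so $x(e^{\eta x}-1)\le\theta x(e^{\kappa x}-1)$. Taking $x=r-s$ and integrating, we find

$$\varphi(\eta)\le(1-\theta)\varphi(0)+\theta\varphi(\kappa).$$

Here $1-\theta\ge c$ and $\theta\le C\eta$, so (6.4) gives (6.3). ∎

**Lemma 5:** *Let $\mu$ be a probability measure, $0\le s\le s'\le1$, and $0\le\eta\le2\Lambda$. Put $\mu_\pm=e^{\pm\eta r}\mu$, and let $\bar\sigma$ be the first $n\ge 0$ with $\gamma(\mu_+^{(n)})<s$. Suppose that a stopping time $\sigma$ satisfies*

*(i) $\gamma(\mu_+^{(n)})\ge s$ for all $n<\sigma$;*

*(ii) $\gamma(\mu_-^{(\sigma)})\le s'$ whenever $\sigma<\infty$.*

*Then, with probabilities computed under $\mu$,*

$$\ell(\sigma;\mu,s)\le C\eta+T(s'-s)P(\sigma\le\zeta<\bar\sigma). \tag{6.5}$$

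*Proof:* By (i), $\sigma\le\bar\sigma$. The second term of (3.4) is therefore at most $\ell(\bar\sigma;\mu,s)$. By Lemma 2 we have $\tau_s\le\bar\sigma$, and $\tau_s$ is optimal, so

$$\ell(\bar\sigma;\mu,s)=-E\sum_{\tau_s\le n<\bar\sigma}a^n(r-s).$$

On $\tau_s<\infty$, condition on the outcomes up to $\tau_s$, and apply Lemma 4 to $\mu^{(\tau_s)}$ and the remaining time $\bar\sigma-\tau_s$. This remaining time is optimal for $\mu_+^{(\tau_s)}$ at level $s$, so $\varphi(\eta)\ge0$. By (6.3), $\varphi(0)\ge-C\eta$. Hence the second term of (3.4) is at most $C\eta$.

For the first term, let $\sigma'$ be the first $n\ge\sigma$ with $\gamma(\mu^{(n)})\le s$. Then $\sigma'\le\bar\sigma$, and

$$
\begin{aligned}
E[a^\sigma W(\mu^{(\sigma)},s)]&=E\sum_{\sigma\le n<\sigma'}a^n(r-s)\\
&\le E[a^\sigma W(\mu^{(\sigma)},s')]+(s'-s)\,TP(\sigma\le\zeta<\bar\sigma).
\end{aligned}
$$

The measure $\mu^{(\sigma)}$ is $e^{\eta(r-s')}\mu_-^{(\sigma)}$ multiplied by a number at most $e^\eta$. By (ii), Lemma 4 applies to $\mu_-^{(\sigma)}$ at level $s'$. It gives $W(\mu^{(\sigma)},s')\le C\eta$. ∎

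## 7. SEPARATION OF THE MACHINES

We now show that $U-V(\pi)$ is nearly a sum of one-machine losses. The reason is that errors on two machines at once are too rare to matter.

Let $\nu_j^\pm$ be the probability measures proportional to $e^{\pm3\Lambda r}\nu_j$. Let $\gamma_j^\pm(n)$ be the index computed from $\nu_j^\pm$ after the first $n$ outcomes of machine $j$. By Lemma 2, the index computed from any prior in $\mathcal C_j(3\Lambda)$ lies between $\gamma_j^-(n)$ and $\gamma_j^+(n)$. Put

$$Z_j^\pm=\min_{n\le\zeta_j}\gamma_j^\pm(n),\qquad I_j=[Z_j^-,Z_j^+],\qquad M_j=\max_{i\ne j}Z_i^-,$$

$$u_j=\max\{p_j-Z_j^-,\ \gamma_j^+(\zeta_j)-p_j\}.$$

Then $Z_j\in I_j$, and every point of $I_j$ is within $u_j$ of $p_j$. We need three kinds of events:

- $A_j$ is the event that $u_i\le\delta$ for all $i\ne j$;
- $B$ is the event that $u_i>\delta$ for at least two machines;
- $D$ is the event that two of the intervals $I_i$ meet.

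Both $M_j$ and $A_j$ are $\mathcal G_j$-measurable, and $|M_j-s_j|\le\delta$ on $A_j$.

**Lemma 6:** *We have $P(A_j^c)\le C\varepsilon\delta^{-2}$, $P(B)\le C\varepsilon^2\delta^{-4}$ and $P(D)\le C\varepsilon L$. In particular,*

$$T\big[\delta P(D)+P(B)\big]\le CL^4\delta. \tag{7.1}$$

*Proof:* The quantities $I_j,u_j$ involve machine $j$ alone. Replacing $F$ by a product of measures from the classes $\mathcal C_j(3\Lambda)$ changes expectations of nonnegative variables by a bounded factor. We may therefore take the machines to be independent, with whichever of these priors is convenient.

For the first two bounds it suffices to show that $P(u_j>\delta)\le C\varepsilon\delta^{-2}$. Lemma 3(a), under $\nu_j^-$, gives this bound for $P(p_j-Z_j^->\delta)$.

Next use the prior $\nu_j^+$. Let $\lambda$ be the posterior after $n\geq 1$ trials, and let $s=S_n/n+\delta/3$. Then

$$(\gamma(\lambda)-s)^+\le W(\lambda,s)\le T\lambda\{r>s\},\qquad E\lambda\{r>s\}\le e^{-2n\delta^2/9}.$$

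If $\gamma_j^+(n)>p_j+\delta$, then either $S_n/n>p_j+\delta/3$ or $\gamma(\lambda)-s>\delta/3$. Hence

$$P(\gamma_j^+(n)>p_j+\delta)\le(1+3T/\delta)e^{-2n\delta^2/9}.$$

This is at most $1/T$ when $n\ge L^2\delta^{-2}$. Since $P(\zeta_j<L^2\delta^{-2})\le C\varepsilon\delta^{-2}$, the bound for $u_j$ follows.

To estimate $P(D)$, we first bound the mean length of $I_j$. The function $v=d\nu_j/d\nu_j^\pm$ has Lipschitz constant at most $C$. By (3.6) and Lemma 3(a),

$$E_{\nu_j}(Z_j^\pm-p_j)=E_{\nu_j^\pm}\big[(v(p_j)-v(Z_j^\pm))(Z_j^\pm-p_j)\big]=O(\varepsilon).$$

Thus $E(Z_j^+-Z_j^-)\le C\varepsilon$.

If $I_i$ meets $I_j$, then $Z_i^+\in I_j$ or $Z_j^+\in I_i$. Give machine $i$ the prior $\nu_i^+$ and condition on $I_j$. Lemma 3(c) yields

$$P(Z_i^+\in I_j)\le CE\big[Z_j^+-Z_j^-+b(Z_j^+)+b(Z_j^-)\big]\le C\varepsilon L.$$

This proves the bound for $D$, and (7.1) follows from (2.2). ∎

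**Lemma 7:** *For any index rule $\pi$, put $\ell_j=\ell(\sigma_j;\mu_j,M_j)\ge0$, computed conditionally on $\mathcal G_j$. Then*

$$U-V(\pi)=\sum_jE[\ell_j1_{A_j}]+O(L^4\delta). \tag{7.2}$$

*Proof:* Machine $J$ is used with each of the counts $n_J=0,\dots,\zeta_J$, and at these moments $n_i\le\zeta_i$ for every $i$. Consider the moment at which $\gamma_J^+(n_J)=Z_J^+$. Since $J$ then has the largest assigned index,

$$Z_J^+\ge Z_i^-\qquad\text{for every }i. \tag{7.3}$$

Define

$$G=\max_iZ_i-p_J-\sum_i(Z_i-p_i)1_{Z_i>M_i},\qquad H_j=(p_j-M_j)(1_{Z_j>M_j}-1_{J=j}).$$

The $i$th term of the sum has mean zero given $\mathcal G_i$, by (3.6). Hence (4.2), (4.3) and (3.6) give

$$TE\,G=U-V(\pi),\qquad TE(H_j\mid\mathcal G_j)=\ell_j.$$

Outside $D$ the intervals are disjoint, and $I_J$ is the highest by (7.3). Then $\max_iZ_i=Z_J$, and $Z_j>M_j$ exactly when $j=J$. So $G$ and all the $H_j$ vanish outside $D$.

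On $A_j$ we have $\max_iZ_i=\max(Z_j,M_j)+O(\delta)$, and the terms $i\ne j$ of the sum in $G$ are $O(\delta)$. If also $J\ne j$, then (7.3) gives $M_j-\delta\le p_J\le M_j+\delta$. Therefore, on $A_j$,

$$G=(Z_j-M_j)1_{Z_j>M_j}-(p_j-M_j)1_{J=j}-(Z_j-p_j)1_{Z_j>M_j}+O(\delta)=H_j+O(\delta).$$

Outside $B$, either exactly one of the events $A_j$ occurs or all of them do. In the latter case (7.3) gives $p_J\ge\max_ip_i-2\delta$, so $G$, and with it each $H_j$, is $O(\delta)$. Altogether,

$$\Big|G-\sum_jH_j1_{A_j}\Big|\le C\delta1_D+C1_B.$$

Take expectations and use (7.1). ∎

## 8. PROOF OF THEOREM 2

Fix $j$, condition on $\mathcal G_j$, and suppose that $A_j$ occurs. We shall apply Lemma 5 with

$$\mu=\mu_j,\qquad\sigma=\sigma_j,\qquad s=M_j,\qquad s'=\min(1,s_j+\delta).$$

Thus $0\le s'-s\le2\delta$. Every index rule has the following two properties.

(I) At each of the first $\sigma_j$ trials of machine $j$, its assigned index is at least $M_j$. Indeed, every other machine $i$ then has $n_i\le\zeta_i$, and so has assigned index at least $Z_i^-$.

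(II) At the first marked trial of a machine other than $j$, all assigned indices are at most $s'$. Indeed, if that machine is $i$, the largest of them is at most $\gamma_i^+(\zeta_i)\le\min(1,p_i+\delta)$.

Suppose that conditions (i) and (ii) of Lemma 5 hold on $A_j$ for a $\mathcal G_j$-measurable choice $\eta=\eta_j\in[0,2\Lambda]$. Consider the event $\sigma_j\le\zeta_j<\bar\sigma$. On it $J\ne j$, and $Z_j^-\le Z_J^+$ by (7.3). The normalization of $\mu_+$ belongs to $\mathcal C_j(3\Lambda)$, so $\zeta_j<\bar\sigma$ gives $Z_j^+\ge M_j\ge Z_J^-$. Thus $I_j$ meets $I_J$, and the event is contained in $D$. By (6.5),

$$E[\ell_j1_{A_j}]\le CE\eta_j+2\delta TP(D).$$

If such a choice is made for every $j$, Lemmas 6 and 7 give

$$U-V(\pi)\le C\sum_jE\eta_j+CL^4\delta. \tag{8.1}$$

The function $\log(d\lambda_j/d\mu_j)$ always has Lipschitz constant at most $2\Lambda$. By (I), (II) and Lemma 2, the choice $\eta_j=2\Lambda$ is thus permissible for every index rule. It remains to make a smaller choice for the marginal rule.

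If $s'=1$, an event of probability $O(\delta)$, we keep $\eta_j=2\Lambda$. Otherwise put

$$s''=1-e^{-2\Lambda}(1-s')\ge s',$$

and let $n_0\ge0$ be the least integer with $n_0+1\ge c_0L/\log\frac3{1-s''}$. By Lemma 3(b), a machine with fewer than $n_0$ trials has assigned index greater than $s''$. Define the $\mathcal G_j$-measurable variable

$$\xi=\sum_{i\ne j}\ \sup_{n\ge n_0}\int|q-p_i|\,\nu_i^{(n)}(dq).$$

Let $\omega$ be a concave nondecreasing modulus of continuity for the partial derivatives of $\log h$, with respect to the distance $\sum|p_i-q_i|$. Suppose that $n_i\ge n_0$ for all $i\ne j$. Then (5.3), the bounds on $h$ and Jensen's inequality give

$$\Big|\frac d{dr}\log\frac{d\lambda_j}{d\mu_j}\Big|\le C_1\int\omega\Big(\sum_{i\ne j}|q_i-p_i|\Big)\prod_{i\ne j}\nu_i^{(n_i)}(dq_i)\le C_1\omega(\xi), \tag{8.2}$$

where $C_1=\max h/\min h$. Take $\eta_j=\min(2\Lambda,C_1\omega(\xi))$.

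To verify (i), consider a trial of machine $j$ with $n_j=n<\sigma_j$. If all the other counts are at least $n_0$, then (I), (8.2) and Lemma 2 give $\gamma(\mu_+^{(n)})\ge s$. If not, some other machine has assigned index greater than $s''$, and hence so does machine $j$. The last inequality of (6.1) then gives

$$1-\gamma(\mu_j^{(n)})\le e^{2\Lambda}(1-s'')=1-s'.$$

Again $\gamma(\mu_+^{(n)})\ge\gamma(\mu_j^{(n)})\ge s$.

To verify (ii), consider the moment described in (II). All assigned indices are at most $s'\le s''$, so all counts are at least $n_0$. Hence (8.2) applies, and Lemma 2 gives $\gamma(\mu_-^{(\sigma_j)})\le s'$.

We finally estimate $\xi$. The formulas for the mean and variance of a beta distribution give, for $n\ge1$,

$$\int|q-p_i|\,\nu_i^{(n)}(dq)\le|S_n/n-p_i|+Cn^{-1/2},$$

where $S_n$ counts the successes of machine $i$. Given $p$, the number $n_0$ is fixed and $S_n/n$ is a reversed martingale. Doob's inequality yields $E(\xi\mid p)\le C(n_0+1)^{-1/2}$, a bound which is trivial when $n_0=0$. As $s_j$ has a bounded density,

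$$E[\xi1_{s'<1}]\le CL^{-1/2}\int_0^1\Big(\log\frac{3e^{2\Lambda}}x\Big)^{1/2}dx\le CL^{-1/2}.$$

By concavity, $E\eta_j\le C\omega(CL^{-1/2})+C\delta$. So (8.1) becomes

$$U-V(\pi)\le C\omega(CL^{-1/2})+CL^4T^{-1/5}. \tag{8.3}$$

The right side tends to zero. If $h$ is twice continuously differentiable, we may take $\omega(x)=Cx$. Together with Theorem 1, this proves Theorem 2. ∎

## 9. PROOF OF THEOREM 3

By Theorem 2 it is enough to prove that

$$U=V_0+\sum_j(V_j-V_0)+O(L^4\delta). \tag{9.1}$$

For $0\le s\le1$ put

$$\Psi_j(s)=E\big[\max(Z_j,s)-\max(p_j,s)\mid\mathcal G_j\big],$$

and define $\Psi_j^-$ in the same way with $Z_j^-$ in place of $Z_j$. By (3.6), $V_j-V_0=TE\Psi_j(s_j)$.

Consider the bounded variable

$$\max_iZ_i-\max_iZ_i^--\sum_i\big[\max(Z_i,M_i)-\max(Z_i^-,M_i)\big].$$

It vanishes outside $D$, where only the highest interval contributes. On $A_j$, the terms $i\ne j$ of the sum are $O(\delta)$, and the term $i=j$ cancels the first difference up to $O(\delta)$. Outside $B$ some $A_j$ occurs. By (7.1), the mean of this variable is $O(L^4\delta/T)$.

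Next replace the $p_j$ by the $Z_j^-$ one at a time. With the $\mathcal G_j$-measurable variables $M_j'=\max(Z_1^-,\dots,Z_{j-1}^-,p_{j+1},\dots,p_K)$, this gives

$$E\max_iZ_i^--E\max_ip_i=\sum_jE\Psi_j^-(M_j').$$

Combining the two steps,

$$U=V_0+T\sum_jE\big[\Psi_j(M_j)-\Psi_j^-(M_j)+\Psi_j^-(M_j')\big]+O(L^4\delta). \tag{9.2}$$

We now replace each argument in (9.2) by $s_j$. Both $\Psi_j$ and $\Psi_j^-$ are Lipschitz functions. Almost everywhere,

$$\Psi_j'(s)=E[1_{p_j>s}-1_{Z_j>s}\mid\mathcal G_j]=O(b(s)),$$

by Lemma 3(c). The density $v=d\mu_j/d\nu_j^-$ and its Lipschitz constant are bounded by $C$. By (6.2) and Lemma 3,

$$
\begin{aligned}
(\Psi_j^-)'(s)&=E_{\nu_j^-}\big[v(p_j)(1_{p_j>s}-1_{Z_j^->s})\big]\\
&=v(s)\,O(b(s))+O\big(\rho(\nu_j^-,s)/T\big)=O(b(s)).
\end{aligned}
$$

On $A_j$ both $M_j$ and $M_j'$ are within $\delta$ of $s_j$. Each replacement there causes an error at most $C\int_0^1b(s)1_{|s-s_j|\le\delta}\,ds$. Since $s_j$ has a bounded density, the mean of this is at most $C\delta\varepsilon L$. Outside $A_j$ the error is at most $C\int_0^1b\le C\varepsilon L$, and $P(A_j^c)\le C\varepsilon\delta^{-2}$.

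The total change in (9.2) is thus at most $CT\varepsilon L(\delta+\varepsilon\delta^{-2})=O(L^4\delta)$. After the replacement the terms in $\Psi_j^-$ cancel, and (9.1) follows. ∎

## 10. PROOF OF THEOREM 4

For $a$ near $1$, part (a) is (8.1) with $\eta_j=2\Lambda$. For the remaining $a$ it follows from $V^*\le T$. The argument applies to every index rule.

For part (b), let $\nu$ be uniform on $[0,1]$. We first find a smooth positive density $g$ under which the stopping rule designed for $\nu$ stops too soon. Let $\frac12\le s\le\frac23$, and let $\sigma$ be the first $n$ with $\gamma(\nu^{(n)})\le s$. By Lemma 3(b), applied to $\nu$, we have $\sigma\ge c_1L$ with an absolute constant $c_1>0$.

Suppose $\sigma=n<\infty$. By Lemma 2 a success cannot lower the index, so the last trial was a failure. Therefore the measure $\lambda=(1-r)^{-1}\nu^{(n)}$ is proportional to $\nu^{(n-1)}$, and has index greater than $s$. Choose $\tau\ge1$ with

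$$\int(r-s)N_\tau\,d\lambda\ge0. \tag{10.1}$$

The mean of $\nu^{(n)}$ is at most its index, hence at most $\frac23$. So there were at least $(n-1)/3$ failures. For $0<\theta<\frac14$, the density of $\lambda$ on $[1-\theta,1]$ is then at most $(n+1)2^n\theta^{(n-4)/3}$. Since $n\ge c_1L$, we can fix $\theta$ so small that $\lambda[1-\theta,1]\le T^{-2}$ for all large $T$.

Choose a smooth positive function $g_0$ on $[0,1]$ such that $v(r)=(1-r)g_0(r)$ satisfies

$$v\le\tfrac12\ \text{ on }[0,\tfrac14],\qquad v\le1\ \text{ on }[0,\tfrac12],\qquad v=1\ \text{ on }[\tfrac12,1-\theta].$$

We have $g_0\nu^{(n)}=v\lambda$, $\lambda\ge\nu^{(n)}$ and $1\le N_\tau\le T$. Hence (10.1) gives

$$W(g_0\nu^{(n)},s)\ge\int(r-s)(v-1)N_\tau\,d\lambda\ge\tfrac18\nu^{(n)}[0,\tfrac14]-T^{-1}.$$

By Lemma 3(a),

$$E_\nu\big[a^\sigma\nu^{(\sigma)}[0,\tfrac14]\big]=P_\nu(Z\le s,\ r\le\tfrac14)\ge\tfrac14-C\varepsilon.$$

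Put $g=g_0/\int g_0$. The likelihood ratio of the first $n$ outcomes under $g\nu$ and $\nu$ is $\int g\,d\nu^{(n)}$. Consequently, uniformly in $s\in[\frac12,\frac23]$ and for large $T$,

$$E_{g\nu}\big[a^\sigma W((g\nu)^{(\sigma)},s)\big]=E_\nu\big[a^\sigma W(g\cdot\nu^{(\sigma)},s)\big]\ge c>0. \tag{10.2}$$

We now construct the joint prior. Choose a smooth function $\psi$ on $[0,1]$ with integral zero and $-1/(2\max g)\le\psi\le1$, which equals $1$ on a short interval $[q_0,q_1]\subset(\frac12,\frac23)$. The density

$$h(p_1,p_2)=1+(g(p_1)-1)\psi(p_2)$$

is smooth and positive, and has uniform marginals. When $p_2\in[q_0,q_1]$ we have $\mu_1=g\nu$.

Let $s$ be the variable (3.5) for machine 2, computed from $\nu$. Under the static rule, $\sigma_1$ is the first time at which the index of machine 1 is at most $s$. Indeed, machine 2 cannot be used at its minimum index $s$ before that time. After that time it is used until its marked trial, because it wins ties.

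On $A_1\cap\{p_2\in[q_0,q_1]\}$ we have $s\in[\frac12,\frac23]$ for small $\delta$. Also $M_1=Z_2^-\le s$, and $W$ is nonincreasing in its second argument. So (3.4) and (10.2) give $\ell_1\ge c$ on this event, whose probability tends to $q_1-q_0$. Lemma 7 now gives $\liminf[U-V(\pi_0)]>0$. Since $U-V^*\to0$ by Theorem 2, part (b) follows. ∎

## 11. DISCUSSION

The marginal rule uses what the other machines have already revealed about a machine. It never makes a trial for the sake of what that trial will reveal about another. Theorem 2 shows that, for the priors (2.1), planning of the second kind is worth nothing in the limit. Theorem 4(b) shows that the first kind of information can keep a positive value.

Some hypothesis on the prior is needed. Let $p$ equal $(\frac12,\frac14,\frac14)$ or $(\frac12,\frac34,0)$ with equal probabilities. The marginal rule never uses machine 3. After any fixed sequence of outcomes the index of machine 2 tends to $\frac34$ as $a\to1$. The rule therefore spends an unbounded number of initial trials on machine 2, and $V_0-V(\pi)\to\infty$.

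A better policy uses machine 2, and follows each of its trials by one of machine 3 whenever its proportion of successes is below $\frac12$. At the first success of machine 3 it changes permanently to machine 1. Under both hypotheses the expected number of inferior trials is finite, so $V_0-V^*$ is bounded. The loss of the marginal rule thus tends to infinity for this prior.

Our constants depend on $K$ and $F$, and we have not shown that the rate $L^{-1/2}$ is the best possible. The proof uses Bernoulli outcomes, particularly in Lemmas 3 and 4. It does not cover correlated normal machines, a growing number of machines, or a finite horizon.

## REFERENCES

BELLMAN, R. (1956): A problem in the sequential design of experiments. *Sankhyā*, **16**, 221–229.

BERRY, D. A. AND FRISTEDT, B. (1985): *Bandit Problems: Sequential Allocation of Experiments*. Chapman and Hall, London.

BROWN, D. B. AND SMITH, J. E. (2013): Optimal sequential exploration: bandits, clairvoyants, and wildcats. *Oper. Res.*, **61**, 644–665.

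CHANG, F. AND LAI, T. L. (1987): Optimal stopping and dynamic allocation. *Adv. Appl. Probab.*, **19**, 829–853.

EDWARDS, J., FEARNHEAD, P. AND GLAZEBROOK, K. (2016): On the identification and mitigation of weaknesses in the knowledge gradient policy for multi-armed bandits. arXiv:1607.05970.

FABIUS, J. AND VAN ZWET, W. R. (1970): Some remarks on the two-armed bandit. *Ann. Math. Statist.*, **41**, 1906–1916.

FELDMAN, D. (1962): Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.*, **33**, 847–856.

GITTINS, J. C. AND JONES, D. M. (1974): A dynamic allocation index for the sequential design of experiments. *Progress in Statistics*, North-Holland, Amsterdam, 241–266.

LAI, T. L. (1987): Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, **15**, 1091–1114.

SAMARANAYAKE, K. (1992): Stay-with-a-winner rule for dependent Bernoulli bandits. *Ann. Statist.*, **20**, 2111–2123.

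SCULLY, Z. AND TERENIN, A. (2025): The Gittins index: a design principle for decision-making under uncertainty. arXiv:2506.10872.

THOMPSON, W. R. (1933): On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, **25**, 285–294.

WEBER, R. (1992): On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.*, **2**, 1024–1033.
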